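# Rank-Underestimating Minima of Deep Networks Are Narrow

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay pushes a deep network towards a low-dimensional bottleneck. At large depth it prefers bottlenecks of lower rank than the target, yet gradient descent rarely finds such solutions. Jacot (2023b) suggested that they are narrow minima, gave a bound for rank one, and left the higher ranks open. We prove narrowness for every rank, with the optimal exponent. Consider $N$ samples of a rank-$k$ target and a depth $L$ with $\log N\ll L\le N^{o(1)}$. A network with squared parameter norm at most $cL$ loses its fit on almost all samples under a perturbation of size $N^{-1/c+o(1)}$, whatever its width. The exponent is attained for every integer $c\le k$. We deduce that noisy gradient descent avoids these solutions, and that weight noise restores rank recovery. We also show that the curvature at the solution itself need not reveal its narrowness.

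## 1 Introduction

A function has *bottleneck rank* at most $r$ if it is the composition of an encoder into $\mathbb R^r$ and a decoder. A network of depth $L$ can implement it by placing identity layers of width $r$ between the two. Its parameters $\theta$ then satisfy $\|\theta\|^2=rL+O(1)$, so weight decay acts as a penalty on rank (Jacot, 2023a).

This penalty can be too strong. Any finite sample can be interpolated with rank one, and so the global minima of a very deep network underestimate the rank $k$ of the target. In experiments, however, gradient descent does not appear to reach minima that fit the data with too small a rank. Jacot (2023b) proposed that such minima are too narrow to be found. His bound concerns rank one, where the outputs lie on a curve, and he posed the ranks $1<r<k$ as an open question.

We prove that these minima are narrow at every rank. The argument counts how many inputs a network can keep apart. With squared norm $c$ per layer, and parameters specified to precision $\tau$, the number is at most about $\tau^{-c}$. Fitting a rank-$k$ target to accuracy $\varepsilon$ requires about $\varepsilon^{-k}$ distinguishable inputs, which forces $\tau\lesssim\varepsilon^{k/c}$. The bound applies to every parameter vector. It assumes no narrow layer, no bound on the activations and no stationarity.

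Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the counting bound. Section 5 shows that it is tight and applies it to training. Section 6 explains why perturbations of finite size are needed.

Our contributions are as follows. *(i)* We prove a sharp, width-independent inequality between the weight norms of a network and the probability that it nearly merges two inputs. *(ii)* We determine the exponent of the largest basin radius at every rank. *(iii)* We show that parameter noise prevents rank underestimation at depths where weight decay alone selects rank one.

## 2 Related Work

Timor et al. (2023) show that minimum-norm deep ReLU networks have weight matrices of small stable rank on average. Jacot (2023a) bounds the squared norm per layer needed to represent a function between its Jacobian rank and its bottleneck rank, in the limit of large depth. Ongie and Parhi (2026) extend the lower bound to limits of networks. These lower bounds use the Jacobian of the represented function, which a finite sample does not determine. The closest result to ours is that of Jacot (2023b), recalled in Proposition 1.

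Flatness has long been measured by the region around a solution in which the loss stays small (Hochreiter and Schmidhuber, 1997). We treat both worst-case perturbations in a Euclidean ball (Foret et al., 2021) and Gaussian perturbations (Neyshabur et al., 2018). Wen et al. (2023) show that memorizing networks can have small Hessians. Section 6 gives an example of this kind under a rank constraint.

Achille and Soatto (2018) and Goldfeld et al. (2019) study how noise limits the information in hidden layers. The bound proved here depends only on the noise level, the depth and the weight-decay penalty.

Several of our techniques have precedents. Epstein and Meir (2019) show that accurate reconstruction by a Lipschitz decoder keeps the codes of distant inputs apart. We use the same argument, with tolerance to parameter perturbations replacing the Lipschitz constant. The Fourier comparison of Gaussian sums in Lemma 4 is familiar from lattice theory (Banaszczyk, 1993). Bounding dimension by products of singular values is classical for smooth dynamical systems (Douady and Oesterlé, 1980). Our matching construction uses digit interleaving (Shannon, 1949) and digit extraction (Bartlett et al., 1998).

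## 3 Background

### 3.1 Weight Decay and Rank

A network of depth $L$, with arbitrary finite widths, computes
$$\alpha_0(x)=x,\qquad \alpha_\ell(x)=\phi\big(W_\ell\alpha_{\ell-1}(x)+b_\ell\big)\quad(1\le \ell<L),\qquad f_\theta(x)=W_L\alpha_{L-1}(x)+b_L .$$
The activation $\phi$ acts entrywise, is 1-Lipschitz and satisfies $\phi(0)=0$. Our constructions use the ReLU. We write $|\cdot|$ for the Euclidean norm and set
$$w_\ell=\|W_\ell\|_F^2+|b_\ell|^2,\qquad \|\theta\|^2=\sum_\ell w_\ell .$$
We call $w_\ell$ the *cost* of layer $\ell$. The sample is $(x_i,y_i)_{i\le N}$, with $|x_i|\le1$.

Piecewise linear maps are continuous and have finitely many pieces. Every such map is computed by a ReLU network (Arora et al., 2018). Its *Jacobian rank* on a domain is the largest rank of its derivative there. Its *bottleneck rank* is the least $r$ for which it factors through $\mathbb R^r$ by piecewise linear maps.

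The rank-$r$ minima considered by Jacot (2023b) have $\|\theta\|^2=rL+c_1$, where $c_1$ is of lower order. We will use only this bound on their norm.

### 3.2 Narrow Minima

Let $\operatorname{Tr}\Theta(x,x)=\|\nabla_\theta f_\theta(x)\|_F^2$ be the trace of the neural tangent kernel. At a smooth interpolating point, its sample average is proportional to the trace of the Hessian of the squared loss.

**Proposition 1** (Jacot, 2023b). *Let the target have Jacobian rank $k>1$ on $\Omega$, and draw the inputs from a distribution with support $\Omega$. With high probability, every sufficiently deep interpolating ReLU network of bottleneck rank one with $\|\theta\|^2=L+c_1$ has a point $x\in\Omega$ at which*
$$\operatorname{Tr}\Theta(x,x)\ \gtrsim\ L\,e^{-c_1}N^{4-4/k}.$$

The point $x$ need not be a training input. The bound also ceases to grow with $N$ once $c_1\ge4(1-1/k)\log N$. We will measure narrowness directly on the training set.

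**Definition 2.** Sample $i$ is *fitted* by $\theta$ if $|f_\theta(x_i)-y_i|\le\varepsilon$. Let $A_\varepsilon(\theta)$ be the fraction of fitted samples. The *basin radius* $\rho_\varepsilon(\theta)$ is the distance from $\theta$ to the set $\{A_\varepsilon<1/2\}$. Let $q(\varepsilon)$ be the largest fraction of the labels contained in a closed ball of radius $\varepsilon$.

If $A_\varepsilon<1/2$, the mean squared error exceeds $\varepsilon^2/2$. An upper bound on $\rho_\varepsilon$ therefore also gives narrowness for the squared loss.

## 4 A Capacity Bound for Deep Networks

We first state a bound that holds for an arbitrary sample.

**Theorem 3.** *For every $c\ge1$ there is a constant $C$ with the following property. Let $0<\tau\le\eta\le1/2$ and $L\ge C\log(1/\tau)$, and put*
$$K=\tau^{-c}\,(L/\eta)^C\exp\!\big(C\log^2(1/\tau)/L\big).$$

*(a) If $\|\bar\theta\|^2\le cL$, there is a $\theta$ with $\|\theta-\bar\theta\|\le\tau$ and*
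$$A_\varepsilon(\theta)\le\eta+Kq(\varepsilon).$$

*(b) If $\bar\theta$ is arbitrary and $\theta=\bar\theta+\tau\xi$, with $\xi$ standard Gaussian, then*
$$\mathbb E\big[A_\varepsilon(\theta)\,\mathbf 1\{\|\theta\|^2\le cL\}\big]\le\eta+Kq(\varepsilon).$$

For fixed $\eta$ and $\log(1/\tau)\ll L\le\tau^{-o(1)}$, we have $K=\tau^{-c-o(1)}$. The constant $C$ does not depend on the widths or on the input and output dimensions.

### 4.1 Proof of Theorem 3

There are four steps. First, a stretch of layers of small total cost nearly merges many inputs (Lemma 4). Second, every input passes through such a stretch without losing much of its scale (Lemma 6). Third, if the last layer of the stretch is noisy, nearly merged inputs cannot receive different labels (Lemma 7). Finally, we choose the noise.

**Lemma 4** (Collision inequality). *Let $F$ be a composition of $T$ layers $v\mapsto\phi(Wv+b)$ with $\sum\|W\|_F^2\le S$. Let $X,X'$ be independent copies of a random vector. For every $\beta>0$,*
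$$\mathbb E\exp\!\big(-\beta e^{T}|F(X)-F(X')|^2\big)\ \ge\ e^{-S/2}\,\mathbb E\exp\!\big(-\beta|X-X'|^2\big).$$

*Proof.* By induction it suffices to treat one layer. For a positive semidefinite matrix $M$, put
$$\Gamma(M)=\mathbb E\exp\!\big(-(X-X')^\top M(X-X')\big).$$
If $M$ is positive definite and $p_M$ is the density of $\mathcal N(0,2M)$, then
$$\Gamma(M)=\int\big|\mathbb Ee^{i\langle\omega,X\rangle}\big|^2\,p_M(\omega)\,d\omega .$$
When $M\succeq\beta I$, we have $p_M\ge\det(M/\beta)^{-1/2}p_{\beta I}$ pointwise. Hence
$$\Gamma(M)\ge\det(M/\beta)^{-1/2}\,\Gamma(\beta I).$$

Let $\lambda_j$ be the eigenvalues of $W^\top W$. Choose $M$ with the same eigenvectors and with eigenvalues $\beta\max(1,e\lambda_j)$. Since $\max(1,e\lambda)\le e^\lambda$ for $\lambda\ge0$, we get $\det(M/\beta)\le\exp\|W\|_F^2$. Also $M\succeq e\beta W^\top W$, so
$$\mathbb E\exp\!\big(-e\beta|W(X-X')|^2\big)\ge\Gamma(M)\ge e^{-\|W\|_F^2/2}\,\Gamma(\beta I).$$
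Adding the bias and applying $\phi$ cannot increase distances. ∎

The exponent $S/2$ is sharp. For identity layers and a uniform distribution on a cube, the ratio of the two sides tends to one as $\beta\to\infty$.

**Corollary 5.** *Let $F$ be as above, and let $(v_i)_{i\in V}$ be a nonempty finite family with $|v_i|\le a$. For some $j\in V$, at least $e^{-S/2}|V|/5$ indices $i\in V$ satisfy*
$$|F(v_i)-F(v_j)|\le a\,e^{-T/2}\sqrt{2S+8}.$$

*Proof.* Apply Lemma 4 to the uniform distribution on the family, with $\beta=1/(4a^2)$. If $p$ is the fraction of pairs satisfying the displayed inequality, then $p+e^{-S/2-2}\ge e^{-S/2-1}$. Thus $p\ge e^{-S/2}/5$, and averaging gives $j$. ∎

The activations may be very large, so we measure distances relative to their size. Put $a_\ell(x)=\sqrt{1+|\alpha_\ell(x)|^2}$. Then
$$a_\ell\ge1,\qquad a_0\le\sqrt2,\qquad a_\ell\le\sqrt{1+w_\ell}\;a_{\ell-1}. \tag{1}$$

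Fix $R\ge L$ and $\delta\in(0,1)$, and define
$$h=\log\frac{100R^{3/2}}{\delta},\qquad J=\Big\lfloor\frac{L-2}{2h}\Big\rfloor,\qquad S=\frac RJ .$$
In the next two lemmas we assume $L\ge8h$. Then $J\ge(L-4h)/(2h)\ge1$, so $S\le R$ and
$$\frac S2\le\frac RL\,h\Big(1+\frac{8h}L\Big). \tag{2}$$

**Lemma 6** (A cheap stretch of layers). *If $\|\theta\|^2\le R$ and $|x|\le1$, there are $0\le s<\ell<L$ with*
$$\sum_{s<j\le\ell}w_j\le S,\qquad e^{-(\ell-s)/2}a_s(x)\le\frac{\delta}{30R}\,a_\ell(x).$$

*Proof.* Scan the layers $1,\dots,L-1$, collecting them into blocks. Whenever a layer would raise the cost of the current block above $S$, set that layer aside and start a new block after it. Each layer set aside costs more than $S$ together with its preceding block. So there are fewer than $J$ such layers, and at most $J$ blocks.

Put $u_j=j/2+\log a_j(x)$. By (1),
$$u_{L-1}-u_0\ge(L-2)/2\ge Jh .$$
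Also by (1), a single layer increases $u$ by at most $\log(3\sqrt R)$. Some block therefore increases $u$ by at least $h-\log(3\sqrt R)\ge\log(30R/\delta)$. This block is the required stretch. ∎

Now let $\theta$ be random, with independent layers. Suppose that each layer $\ell<L$ has a deterministic *noise scale* $\nu_\ell(\cdot)$ such that, for all fixed inputs $v,v'$ to that layer,
$$|v-v'|\le\delta\,\nu_\ell(v')\quad\Longrightarrow\quad \operatorname{TV}\big(W_\ell v+b_\ell,\;W_\ell v'+b_\ell\big)\le\eta'. \tag{3}$$
Here TV is the total variation distance between the two laws. Call sample $i$ *regular* if $\|\theta\|^2\le R$ and
$$a_\ell(x_i)\le2\sqrt R\;\nu_\ell\big(\alpha_{\ell-1}(x_i)\big)\qquad\text{for all }1\le\ell<L .$$

**Lemma 7.** *Under (3), the expected fraction of samples that are both regular and fitted is at most*
$$2R^3\Big(2\eta'+\frac{5e^{S/2}q(\varepsilon)}{\eta'}\Big).$$

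*Proof.* For $0\le s<\ell<L$ and an integer $0\le m\le R$, define a class of samples as follows. The class is empty if $\sum_{s<j<\ell}w_j>S$. Otherwise it consists of the indices $i$ with
$$e^m\le a_s(x_i)<e^{m+1},\qquad e^{m-(\ell-s)/2}\le\frac{\delta}{15\sqrt R}\,\nu_\ell\big(\alpha_{\ell-1}(x_i)\big).$$
There are at most $2R^3$ classes. By (1), $\|\theta\|^2\le R$ implies $\log a_s\le R$. Lemma 6 therefore places every regular sample in some class.

Fix $(s,\ell,m)$ and condition on the layers before $\ell$. These determine the class. Let $V$ be the set of its members whose conditional probability of being fitted is at least $2\eta'$.

If $V$ is nonempty, apply Corollary 5 to the vectors $\alpha_s(x_i)$, $i\in V$, and the layers $s+1,\dots,\ell-1$. We obtain $j\in V$ and $V'\subset V$ with $|V'|\ge e^{-S/2}|V|/5$ such that, for $i\in V'$,
$$|\alpha_{\ell-1}(x_i)-\alpha_{\ell-1}(x_j)|\le e^{3/2}\,e^{m-(\ell-s)/2}\sqrt{10R}\le\delta\,\nu_\ell\big(\alpha_{\ell-1}(x_j)\big).$$

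By (3) and the independence of the later layers, the conditional laws of $f_\theta(x_i)$ and $f_\theta(x_j)$ are within $\eta'$ in total variation. Hence
$$\mathbb P\big(|f_\theta(x_j)-y_i|\le\varepsilon\big)\ge\eta'\qquad\text{for every }i\in V'.$$
At most $Nq(\varepsilon)$ of these events can occur together, so $\eta'|V'|\le Nq(\varepsilon)$. Thus $|V|/N\le5e^{S/2}q(\varepsilon)/\eta'$.

The members of the class outside $V$ contribute at most $2\eta'$ to the expected fitted fraction. Summing over the classes proves the lemma. ∎

We apply Lemma 7 with
$$R=(\sqrt{cL}+\tau)^2,\qquad \eta'=\frac{\eta}{8R^3},\qquad \sigma=\frac{\tau\eta}{4R},\qquad \delta=\frac{\sigma\eta'^2}{9}.$$
Then $h=\log(1/\tau)+O(\log(L/\eta))$, with constants depending only on $c$. Since $\eta\ge\tau$, the condition $L\ge8h$ holds when $C$ is large. Moreover $R/L=c+O(\tau/\sqrt L)$, so (2) gives
$$S/2\le c\log(1/\tau)+O\big(\log(L/\eta)\big)+O\big(\log^2(1/\tau)/L\big).$$
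For large $C$, the bound of Lemma 7 is consequently at most
$$\tfrac12\big(\eta+Kq(\varepsilon)\big). \tag{4}$$

**Part (a).** Isotropic noise would have a norm that grows with the width, so we adapt the noise to the weights. Independently for each layer $(\bar W,\bar b)$, draw standard Gaussian vectors $G,g$ and a standard Gaussian scalar $g_0$. Set
$$W=\bar W+\sigma(\bar WG)(\bar W^\top g)^\top,\qquad b=\bar b+\sigma\big(\langle g,\bar b\rangle+g_0\big)\bar WG .$$
For a fixed input $v$,
$$Wv+b=\bar W(v+\sigma\zeta G)+\bar b,\qquad \zeta\sim\mathcal N\big(0,\nu(v)^2\big),\qquad \nu(v)=\sqrt{1+|\bar Wv+\bar b|^2},$$
where $\zeta$ is independent of $G$.

We check (3). Suppose that $|v-v'|\le\delta\nu(v')$. The function $\nu$ is $\sqrt R$-Lipschitz. Centered normal laws with standard deviations $s_1\le s_2$ are within $1-s_1/s_2$ in total variation. So the two laws of $\zeta$ are within $\sqrt R\delta\le\eta'/3$.

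Now give $\zeta$ the law $\mathcal N(0,\nu(v')^2)$ for both inputs. With probability at least $1-\eta'/3$, we have $|\zeta|\ge\eta'\nu(v')/3$. For each such $\zeta$,
$$\operatorname{TV}(v+\sigma\zeta G,\;v'+\sigma\zeta G)\le\frac{|v-v'|}{\sigma|\zeta|}\le\frac{3\delta}{\sigma\eta'}=\frac{\eta'}3 .$$
Adding the three terms proves (3).

The perturbation satisfies
$$\mathbb E\|\theta-\bar\theta\|^2=\sigma^2\sum_\ell\|\bar W_\ell\|_F^2(\bar w_\ell+1)\le2\sigma^2R^2\le\tau^2/8 .$$
Thus the event $B=\{\|\theta-\bar\theta\|\le\tau\}$ has probability at least $7/8$. On $B$ we have $\|\theta\|^2\le R$.

Given the input $v$ to layer $\ell$, Markov's inequality bounds the probability of $|\sigma\zeta\bar W_\ell G|>\nu_\ell(v)$ by $\sigma^2\|\bar W_\ell\|_F^2$. Outside that event, $a_\ell\le2\nu_\ell(v)$. So the probability that $B$ holds and a given sample is not regular is at most $\sigma^2R\le\eta/16$. By (4),
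$$\mathbb E[A_\varepsilon(\theta)\mid B]\le\frac87\Big(\frac\eta{16}+\frac{\eta+Kq(\varepsilon)}2\Big)\le\eta+Kq(\varepsilon).$$
Some outcome in $B$ is therefore the required $\theta$.

**Part (b).** The Gaussian Poincaré inequality gives $\operatorname{Var}\|\theta\|\le\tau^2$. If $\mathbb E\|\theta\|^2>4cL$, then $\mathbb E\|\theta\|\ge\sqrt{3cL}$. Chebyshev's inequality then yields $\mathbb P(\|\theta\|^2\le cL)\le2\tau^2\le\eta$, and we are done.

Otherwise every layer, with $n$ outputs say, satisfies $\|\bar W\|_F^2\le4cL$ and $\tau^2n\le4cL$. On input $v$, its affine output has law
$$\mathcal N\big(\bar Wv+\bar b,\ \tau^2\nu(v)^2I_n\big),\qquad \nu(v)=\sqrt{1+|v|^2}.$$
If $|v-v'|\le\delta\nu(v')$, the ratio $t=\nu(v)^2/\nu(v')^2$ satisfies $|t-1|\le3\delta$. The Kullback–Leibler divergence between the two output laws is
$$\frac{|\bar W(v-v')|^2}{2\tau^2\nu(v')^2}+\frac n2(t-1-\log t)\le\frac{20cL\delta^2}{\tau^2}.$$
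Pinsker's inequality gives (3). By (1), every sample is regular when $\|\theta\|^2\le cL$, so (4) completes the proof. ∎

## 5 Narrowness and Rank Recovery

We now take $y_i=f^*(x_i)$, where $f^*$ is a fixed piecewise linear map on a convex body $\Omega$ in the unit ball. The following construction will show that the exponent in Theorem 3 is optimal. It is proved in Section 5.1.

**Theorem 8.** *Let $f^*$ have bottleneck rank $k$, and let $1\le r\le k$ be an integer. There is a constant $C$, depending on $f^*$, with the following property. Let $\varepsilon$ be sufficiently small, $L\ge C\log(1/\varepsilon)$ and $Q=\lceil\exp\sqrt{\log(1/\varepsilon)}\,\rceil$. For every sample there is a ReLU network of bottleneck rank at most $r$, with at most $CL+Q^C$ parameters, such that*
$$\|\theta\|^2\le rL+C\log(1/\varepsilon),$$
*and $A_\varepsilon(\theta')\ge1-1/Q$ whenever*
$$\|\theta'-\theta\|\le\frac{\varepsilon^{k/r}}{Q^C\sqrt L}.$$

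In the next three statements, the inputs are independent with a fixed bounded density on $\Omega$. The target has bottleneck rank $k$, and its derivative has rank $k$ almost everywhere. We consider the limit
$$\varepsilon\to0,\qquad N\ge\varepsilon^{-k},\qquad \log(1/\varepsilon)\ll L\le\varepsilon^{-o(1)}. \tag{5}$$

**Theorem 9.** *With probability at least $1-1/N$ over the sample, the following statements hold.*

*(i) For fixed $c\ge1$, every network with $\|\theta\|^2\le cL$ has $\rho_\varepsilon(\theta)\le\varepsilon^{k/c-o(1)}$.*

*(ii) For each integer $1\le r\le k$, with $C$ as in Theorem 8, ReLU networks satisfy*
$$\sup\big\{\rho_\varepsilon(\theta):\|\theta\|^2\le rL+C\log(1/\varepsilon)\big\}=\varepsilon^{k/r+o(1)}.$$

*(iii) Fix $c\ge1$ and $0<\gamma<k/c$. Consider an iteration*
$$\theta_{t+1}=\theta_t-U_t+\varepsilon^\gamma\xi_t,$$
*where the update $U_t$ is arbitrary and $\xi_t$ is fresh standard Gaussian noise. There is a constant $\kappa>0$ such that, for small $\varepsilon$ and every $t$,*
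$$\mathbb P\big(\|\theta_{t+1}\|^2\le cL\ \text{ and }\ A_\varepsilon(\theta_{t+1})\ge1/2\ \big|\ \theta_t,U_t\big)\le\varepsilon^\kappa .$$

At the resolution $\varepsilon=N^{-1/k}$ of the sample, the widest rank-$r$ basin thus has radius $N^{-1/r+o(1)}$. Every missing dimension costs a power of $N$.

Part (iii) covers Langevin dynamics and noisy stochastic gradient descent with any step size. For $c<k$ one can take $1<\gamma<k/c$. Noise of this size destroys every fit with $\|\theta\|^2\le cL$, while the rank-$k$ network of Theorem 8 tolerates it.

*Proof of Theorem 9.* The target is affine of rank $k$ on each of finitely many pieces. Hence every ball of radius $2\varepsilon$ has label probability $O(\varepsilon^k)$.

Condition on $y_i$, apply a Chernoff bound, and take a union bound over $i$. With probability at least $1-1/N$, each label has $O(N\varepsilon^k+\log N)$ labels within distance $2\varepsilon$. On this event $q(\varepsilon)=O(\varepsilon^k\log(1/\varepsilon))$.

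Given $0<\gamma<k/c$, apply Theorem 3 with $\tau=\varepsilon^\gamma$ and $\eta=\tau^a$, where $a\in(0,1)$ is fixed. By (5),
$$\eta+Kq(\varepsilon)\le\varepsilon^{a\gamma}+\varepsilon^{k-\gamma(c+Ca)-o(1)} .$$
For small $a$, both exponents are positive. Theorem 3(a) gives (i) on letting $\gamma$ increase to $k/c$. Theorem 3(b) and Markov's inequality give (iii).

The upper bound in (ii) follows from (i) for every $c>r$. The lower bound is Theorem 8. ∎

**Remark 10.** Suppose that $\theta$ interpolates and $\|\theta\|^2\le cL$, with $c<k$. Take $\varepsilon=N^{-1/k}$. Within distance $N^{-1/c+o(1)}$ of $\theta$, the root mean squared residual rises from zero to at least $\varepsilon/\sqrt2$. The residuals are locally Lipschitz in the parameters. So at some point of that ball, the tangent kernel Gram matrix of the training set, divided by $N$, has an eigenvalue of at least
$$N^{2/c-2/k-o(1)} .$$
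This is a counterpart of Proposition 1 for every rank and on the training inputs.

We next determine the rank that weight decay selects when the weights are noisy.

**Corollary 11.** *Fix $1<\gamma<k$ and $0<\lambda<1/k$. Over ReLU networks of all widths, consider the objective*
$$\mathcal J(\bar\theta)=\mathbb E\Big[1-A_\varepsilon(\theta)+\frac\lambda L\|\theta\|^2\Big],\qquad \theta=\bar\theta+\varepsilon^\gamma\xi .$$
*On the event of Theorem 9, every $\bar\theta$ with $\mathcal J(\bar\theta)\le\inf\mathcal J+o(1)$ satisfies*
$$\frac k\gamma-o(1)\le\frac{\mathbb E\|\theta\|^2}{L}\le\Big\lfloor\frac k\gamma\Big\rfloor+1+o(1).$$
*Without the noise, every such near-minimizer has $\|\theta\|^2/L\le1+o(1)$.*

For $\gamma$ close to one, the squared norm per layer is therefore close to the true rank throughout (5).

*Proof.* Let $r=\lfloor k/\gamma\rfloor+1$, so that $r\le k$ and $k/r<\gamma$. The network of Theorem 8 has $\varepsilon^{-o(1)}$ parameters. With probability $1-o(1)$, the noise thus stays within the radius given there. Hence $\inf\mathcal J\le\lambda r+o(1)$, which proves the upper bound. Without noise, the same argument applies with $r=1$.

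Suppose that $\mathbb E\|\theta\|^2\le c_0L$ for a constant $c_0<k/\gamma$, and choose $c$ with $\max(1,c_0)<c<k/\gamma$. Since $\operatorname{Var}\|\theta\|\le\varepsilon^{2\gamma}$, we have $\|\theta\|^2\le cL$ with probability $1-o(1)$. Theorem 3(b), applied as above, gives $\mathcal J\ge1-o(1)$. This contradicts near-minimality, because $\lambda r<1$. ∎

### 5.1 Proof of Theorem 8

We store the leading digits of $k$ coordinates in $r$ registers, carry the registers through identity layers, and unpack them. Below, $C$ denotes constants that depend on $f^*$.

Write $f^*=\mathrm{dec}\circ\mathrm{enc}$, with $\mathrm{enc}(\Omega)\subset[0,1]^k$. Let $m$ be the least multiple of $r$ with $Q^{m-2}\ge1/\varepsilon$, and put $n=km/r$. Then
$$m=O(\log Q),\qquad m\log Q=O(\log(1/\varepsilon)),\qquad Q^m\le(2Q)^n\le Q^C\varepsilon^{-k/r}. \tag{6}$$

**Digits.** For $u\in[0,1]^k$, let $t=(\mathrm{enc}(x)+u)/Q$. Put $\mu=1/(2kmQ)$. Call $x$ *good* if every number $Q^jt_a$, for $1\le j\le m$ and $1\le a\le k$, is at distance at least $\mu$ from the integers.

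For uniformly random $u$, each of these numbers is uniform modulo one. We can therefore fix $u$ so that all but a fraction $1/Q$ of the sample is good.

Define
$$D(v)=\sum_{j=1}^{Q-1}\left[\Big(\frac{v-j}\mu+\frac12\Big)_+-\Big(\frac{v-j}\mu-\frac12\Big)_+\right].$$
This equals $\lfloor v\rfloor$ whenever $v\in(0,Q)$ is at distance at least $\mu/2$ from the integers.

The state is $(t,p)\in[0,1]^k\times[0,1]^r$, with $p=0$ initially. For a coordinate $a$ and a register $b$, define two steps:
$$\begin{aligned}
\text{push:}&\quad d=D(Qt_a), & t_a&\leftarrow Qt_a-d, & p_b&\leftarrow(d+\tfrac14+\tfrac12p_b)/Q;\\
\text{pop:}&\quad d=D(Qp_b), & t_a&\leftarrow(t_a+d)/Q, & p_b&\leftarrow2(Qp_b-d-\tfrac14).
\end{aligned}$$
After a push, $Qp_b$ lies in $d+[\frac14,\frac34]$. A pop therefore recovers both the digit and the previous register.

The network performs $km$ pushes, using each coordinate $m$ times and each register $n$ times. It then discards $t$ and carries $p$ through identity layers of width $r$. Next it sets $t=0$ and performs the pops in reverse order.

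For a good input, the resulting vector $\hat t$ consists of the first $m$ digits of the original $t$. The output $\mathrm{dec}(Q\hat t-u)$ has error at most $CQ^{1-m}\le\varepsilon/2$.

**Cost.** Each push, pop or rescaling by $Q$ is computed by two ReLU layers. Their parameter norms are at most a power of two $\Lambda\le Q^C$.

Divide the first layer by $\Lambda$. In the second layer, divide the weights by $\Lambda$ and the bias by $\Lambda^2$. Then append $2\log_2\Lambda$ layers with weight matrix $2I$. The resulting block computes the same function and has depth and cost $O(\log Q)$.

By (6), all these blocks, together with fixed networks for $\mathrm{enc}$ and $\mathrm{dec}$, have depth and cost $O(\log(1/\varepsilon))$. Identity layers fill the remaining depth, at cost $r$ each. This gives the claimed norm and number of parameters.

**Perturbations.** Let $\|\theta'-\theta\|\le\rho\le1/\sqrt L$, and fix a good input. A block has $O(\log Q)$ layers of bounded norm. Perturbing it changes its output on any bounded input by at most $Q^C\rho$.

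As long as all state errors are at most $\mu/(2Q)$, the unperturbed steps extract the correct digits from the perturbed states. A push then multiplies the error in $t_a$ by at most $Q$, and a pop multiplies the error in $p_b$ by at most $2Q$. Neither step enlarges any other error. The perturbation of each block adds at most $Q^C\rho$.

The perturbation norms of the identity layers sum to at most $\sqrt L\rho$. These layers therefore turn an error $e_0$ into an error of at most $C(e_0+\sqrt L\rho)$.

By induction and (6), all state errors are at most $Q^C\sqrt L\,\varepsilon^{-k/r}\rho$, provided this quantity is at most $\mu/(2Q)$. That holds for $\rho=\varepsilon^{k/r}/(Q^{C'}\sqrt L)$ with $C'$ large.

The pops never amplify errors in $t$. The output therefore changes by at most $Q^C\rho\le\varepsilon/2$, and every good sample remains fitted. ∎

## 6 Curvature at the Solution Itself

Remark 10 finds large curvature close to a solution. One might hope to find it at the solution itself, as in Proposition 1. For rank two and above, interpolation and a norm of $rL+O(1)$ do not suffice, even when we may evaluate the kernel anywhere in $\Omega$.

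At a kink, we define $\operatorname{Tr}\Theta$ using the larger of the two one-sided derivatives for each parameter.

**Proposition 12.** *Let $r\ge2$ be at most the input and output dimensions. Let the $x_i\in\Omega$ be distinct, with $|y_i|\le1$. For every sufficiently large $L$ there is an interpolating ReLU network with Jacobian and bottleneck rank $r$ such that*
$$\|\theta\|^2\le rL+B,\qquad \max_i\operatorname{Tr}\Theta(x_i,x_i)\le B,\qquad \sup_{x\in\Omega}\operatorname{Tr}\Theta(x,x)\le C_rL+B .$$
*Here $B$ depends on the sample but not on $L$, and $C_r$ depends only on $r$.*

*Proof.* Choose distinct $u_i\in(-1,0)$. Let $P\subset\mathbb R^r$ be the union of the cube $[-1,0]^r$ and the segments $[0,1]\times\{u_i\}\times\{0\}^{r-2}$. Denote the free end of segment $i$ by $p_i$.

Define a piecewise linear encoder $F$ into $P$ that vanishes outside $N+1$ small disjoint cubes. On the cube centered at $x_i$, it follows a polygonal path in $P$ from $p_i$ to $0$, as a function of $\|x-x_i\|_\infty$. The last cube lies in $\Omega$. There $F$ takes values in $[-1,0]^r$ and maps a smaller cube affinely onto it.

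Choose piecewise linear functions $\chi_i:\mathbb R\to[0,1]$ with disjoint supports, such that $\chi_i=1$ near $u_i$. Let $\psi(s)=\min(1,(3s-1)_+)$. With $\mathbf e_j$ the coordinate vectors of the output space, define the decoder
$$G(z)=\sum_{j=1}^r\big(\min(-z_1,-z_j)\big)_+\mathbf e_j+\sum_{i=1}^N\min\big(\psi(z_1),\chi_i(z_2)\big)\,y_i .$$
The first sum vanishes for $z_1\ge0$ and has rank $r$ on an open subset of the cube. The second sum vanishes near the cube and equals $\psi(z_1)y_i$ near segment $i$. Thus $G\circ F$ interpolates and has both ranks equal to $r$. Moreover, $G$ is locally $(3+\sqrt r)$-Lipschitz near $P$, and constant near each $p_i$.

Shift the code into $[1,3]^r$ and insert identity layers between fixed networks for $F$ and $G$. The derivative with respect to a parameter of an identity layer is a directional derivative of $G$ at $F(x)$, times a number of size at most three. Each identity layer therefore contributes at most $C_r$ to the trace, and nothing at a training input. The other layers contribute a bounded amount that does not depend on $L$. ∎

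## 7 Conclusion

Under parameter perturbations, the squared norm per layer bounds the number of dimensions that a deep network can transmit. In the regime (5), every minimum that fits a rank-$k$ target with squared norm $(r+o(1))L$, where $r<k$, is consequently narrower than a network of the correct rank by a power of the accuracy. Gradient descent with suitable Gaussian noise avoids such minima, and the exponent is optimal at every integer rank.

Our dynamical statement requires injected noise. We prove nothing about the trajectory of noiseless gradient descent, and we do not show that the noisy iteration converges to a solution of the correct rank. The networks in Theorem 8 and Proposition 12 fit the data, but are not claimed to be stationary points of the regularized loss. The exact exponent for non-integer $c$, and the optimal dependence on depth outside (5), remain open.

## References

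A. Achille and S. Soatto. Emergence of invariance and disentanglement in deep representations. *JMLR*, 2018.

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 1993.

P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 1980.

B. Epstein and R. Meir. Generalization bounds for unsupervised and semi-supervised learning with autoencoders. arXiv:1902.01449, 2019.

P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

Z. Goldfeld, E. van den Berg, K. Greenewald, I. Melnyk, N. Nguyen, B. Kingsbury and Y. Polyanskiy. Estimating information flow in deep neural networks. *ICML*, 2019.

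S. Hochreiter and J. Schmidhuber. Flat minima. *Neural Computation*, 1997.

A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023a. arXiv:2209.15055.

A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. *NeurIPS*, 2023b. arXiv:2305.19008.

B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

C. E. Shannon. Communication in the presence of noise. *Proceedings of the IRE*, 1949.

N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.

K. Wen, Z. Li and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.
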